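# Capacity Analysis for Fading Channels with Imperfect Side Information: Conditions for Discrete Inputs and a Critical Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an average power constraint alone, the optimal input of a fading channel has been shown to be discrete only for a few explicit fading laws. We prove discreteness for general classes of laws, with side information at the receiver. We assume that the fading is sub-Gaussian and that the estimation error is non-Gaussian. We also assume that the error has finitely many conditional laws, each with uniformly bounded covariance under exponential tilting. For a real scalar channel, every capacity-achieving input is then discrete, at every power. For a complex scalar input, the amplitude is discrete if the errors have independent real components, or are isotropic with a common shape. For vector inputs, the support has Lebesgue measure zero and is discrete along almost every line through the origin. This holds if one of those two conditions is met in one input direction, and it holds without them for almost every real noise covariance.

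We also determine exactly when the support is bounded, for scalar channels whose conditional fading laws have Gaussian or lighter tails. The criterion compares the slope of the capacity with the fading energy in the light-tailed states. For Rayleigh fading whose quadratures are known to the receiver through a finite quantizer with at least three levels, this gives a critical power. The optimal input has finitely many amplitude levels below it, and infinitely many at and above it.

# 1 Introduction

This paper concerns the capacity-achieving inputs of a memoryless fading channel whose receiver has imperfect channel state information (CSI). The only constraint is on the average power. With perfect CSI, a Gaussian input is optimal. With Rayleigh fading and no CSI, the optimal amplitude takes finitely many values [4]. We ask what happens between these cases, and for other fading laws.

Fozunbal, McLaughlin, and Schafer [1], [2] set up a framework for this question. They showed that the support of an optimal input lies in the zero set of a Kuhn-Tucker function $\rho$. If $\rho$ is analytic, then either the support has no interior or $\rho$ vanishes identically [1, Sec. 4.4]. Two things remain to be decided for a given channel: whether $\rho$ is analytic, and which alternative occurs. In [2] this is carried out for Gaussian fading under moment constraints of order above two. For the power constraint with imperfect CSI, only a necessary condition on the tails is obtained.

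Discreteness results go back to Smith [3]. The general ones for fading channels use a peak constraint or a higher moment constraint, e.g., [7], [8], and [9]. Under the power constraint alone, the results we know of concern explicit laws. They include Rayleigh fading [4], uniform phase noise [5], Rician fading with uniform phase noise [6], and the partially coherent channel [10]. The number of amplitude levels is finite in [4] and [6], and infinite in [5]. Bounded support is known for Rician fading [6] and for multiple antenna Rayleigh fading [11]. These arguments work with a formula for the channel density, and they do not treat Nakagami fading or quantized CSI.

Our argument needs no such formula. The function $\rho$ is, up to a quadratic, the difference of two terms. One depends on the unknown optimal input, but it is always analytic at the origin. The other is the information that the output carries about the fading, and it does not depend on the input law. We show that its expansion at the origin diverges for large classes of non-Gaussian errors. The two terms then cannot cancel, whatever the power. This gives Theorems 4.1 and 4.2, under the hypotheses stated in Section 2. Theorem 4.3 gives an exact criterion for bounded support in scalar channels with Gaussian or lighter conditional tails. The criterion explains the difference between [4] and [5], and it shows that one channel can behave in both ways at different powers.

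The divergence argument has predecessors. Katz and Shamai [5] used the zeros of a Bessel function to rule out $\rho\equiv0$. Zhang [12] proved that the zero-SNR expansion of the mutual information diverges for every real, sub-Gaussian, non-Gaussian variable. He used zeros of the moment generating function and their splitting along Hermite roots, and we use both ideas. We also use a convergent primitive, a device found in the scalar case in [13, Lem. 7.2]. Side information requires us to exclude cancellation among several laws, and complex channels require vectors. Section 3 supplies both extensions.

Section 2 describes the model. Section 3 studies the information about the fading as a function of the SNR. Section 4 derives the structure of the optimal inputs and gives examples. Section 5 lists the cases that remain open. Appendix A contains the proofs of the standard facts that we use.

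# 2 Setup

The channel is

$$Y=Hx+Z,\qquad x\in\mathbb R^n,\quad Y\in\mathbb R^d, \tag{1}$$

where $H$ is a random $d\times n$ matrix and $Z$ has the standard Gaussian density $\phi$. The receiver observes $Y$ and side information $V$, which has law $R$ on a standard Borel space. The law of $H$ given $V=v$ is $Q_v$. The input $X$, the noise $Z$, and the pair $(H,V)$ are independent. Throughout, we assume

$$\Pr(H\neq0)>0,\qquad \mathbb E\,e^{a\|H\|^2}<\infty\ \text{ for some } a>0. \tag{2}$$

Complex and block fading channels are included by separating real and imaginary parts. We speak of a *scalar input* if $x\in\mathbb R$ and $H\in\mathbb R^d$, or if $x\in\mathbb C$ and $H\in\mathbb C^m$. We speak of a *scalar channel* if $H$ is also a scalar, so that $d=1$ or $d=2$.

Logarithms are natural. For $\Gamma>0$, the capacity is

$$C(\Gamma)=\sup\{I(X;Y|V):\ \mathbb E|X|^2\le\Gamma\}.$$

An input that attains the supremum is called *optimal*. A set is *locally finite* if its bounded subsets are finite. Degenerate Gaussian vectors, including constants, count as Gaussian.

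**Definition 2.1.** *A random vector or matrix $U$ is regular if $K(u)=\log\mathbb E\,e^{u\cdot U}$ is finite everywhere and has a bounded Hessian.*

Such laws are also called semi-log-concave [17]. They include all bounded laws, Gaussian laws restricted to convex sets, and Nakagami laws with uniform phase (see Appendix A). Linear images of regular laws are regular. Since $K$ grows at most quadratically, regular laws are sub-Gaussian.

**Definition 2.2.** *The side information is of finite type if $H=\hat H(V)+\Delta$, where the law of $\Delta$ given $V=v$ is that of one of finitely many regular matrices $\Delta_1,\dots,\Delta_N$. We write $p_j>0$ for the probability that the $j$th law occurs.*

When the laws involved are regular, this covers no CSI and side information with a finite alphabet. It also covers a continuous estimate $\hat H$ with an independent additive error.

We use two structural conditions on random vectors $U_1,\dots,U_N$ in $\mathbb R^d$.

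- **(S1)** Each $U_j$ has independent coordinates in some orthonormal basis, which may depend on $j$.
- **(S2)** There is a vector $U$, spherically symmetric in a linear subspace, such that each $U_j$ is either Gaussian or distributed as $\sigma_jU$ with $\sigma_j>0$.

Condition (S1) is automatic when $d=1$.

**Definition 2.3.** *A direction $e\in\mathbb R^n$ is non-Gaussian if $\Delta_1e,\dots,\Delta_Ne$ are not all Gaussian. It is structured if these vectors satisfy (S1) or (S2).*

# 3 An analytical treatment

For a regular vector $U$ in $\mathbb R^d$, let

$$I_U(t)=I(U;\sqrt t\,U+Z),\qquad t\ge0.$$

This function is unchanged when $U$ is translated, rotated, reflected, or embedded in a larger space. It is additive over independent coordinates. We show that it is analytic for $t>0$, and then study its expansion at $t=0$.

## 3.1 Analyticity

Sufficient conditions for analyticity in the scalar case appear in [14, Prop. 8] and [13, Lem. 9.4]. For regular laws, a change of variables gives it in every dimension.

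**Lemma 3.1.** *If $U$ is regular, then $I_U$ is real analytic on $(0,\infty)$.*

*Proof.* Put $\mu=\nabla K$ and $S=\nabla^2K$, so that $0\preceq S\preceq\kappa\,\mathrm{Id}$ for some $\kappa$. Let $\ell(u)=u\cdot\mu(u)-K(u)$. Taylor's formula gives $0\le\ell(u)\le\kappa|u|^2/2$. Let $\mathbb E_u$ denote expectation under the law of $U$ tilted by $e^{u\cdot U-K(u)}$, and set

$$G(u,t)=\mathbb E_u\,e^{-t|U-\mu(u)|^2/2}.$$

For $t>0$, the map $u\mapsto y=u/\sqrt t+\sqrt t\,\mu(u)$ is the gradient of a smooth, strongly convex function. It is therefore a diffeomorphism of $\mathbb R^d$, and its Jacobian is $t^{-d/2}\det(\mathrm{Id}+tS)$. Expanding the square shows that the output density at $y$ is

$$\mathbb E\,\phi(y-\sqrt t\,U)=(2\pi)^{-d/2}e^{-|u|^2/2t-\ell(u)}G(u,t).$$

Hence

$$I_U(t)=-\frac d2+\frac1{(2\pi t)^{d/2}}\int e^{-|u|^2/2t-\ell}\,G\,\det(\mathrm{Id}+tS)\Big[\frac{|u|^2}{2t}+\ell-\log G\Big]du. \tag{3}$$

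For $\operatorname{Re}t>0$ we have $|G|\le1$ and $|\partial_tG|\le\kappa d/2$. For $t_0>0$, Jensen's inequality gives $G(u,t_0)\ge e^{-t_0\kappa d/2}$. So there is a complex disc about $t_0$, independent of $u$, on which $\operatorname{Re}G$ is bounded below by a positive constant. On this disc the integrand of (3) is holomorphic and is dominated by $c(1+|u|^2)e^{-|u|^2/c}$. The integral is therefore holomorphic there. □

## 3.2 The expansion at zero

Define

$$M(w,t)=\mathbb E\,e^{w\cdot U-t|U|^2/2}.$$

This function is holomorphic for $w\in\mathbb C^d$ and $t$ in a fixed disc about $0$. It satisfies $M(0,0)=1$ and the backward heat equation $\partial_tM=-\frac12\sum_i\partial_{w_i}^2M$. The output density is $\phi(y)M(\sqrt t\,y,t)$, so

$$I_U(t)=\frac t2\,\mathbb E|U|^2-\mathbb E\,(M\log M)(\sqrt t\,Z,t). \tag{4}$$

For real $w$ and $t\ge0$ we have $|M\log M|\le1+M^2\le ce^{c|w|^2}$. The event $|\sqrt tZ|>\delta$ thus contributes $O(e^{-c'/t})$ to (4) as $t\downarrow0$. On its complement we apply Taylor's formula. It follows that $I_U$ has an asymptotic power series $\hat I_U$ at $0$, obtained by expanding $M\log M$ at $(0,0)$ and taking Gaussian moments term by term. We call a power series *divergent* if its radius of convergence is zero.

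In the rest of this subsection, $w$ is one complex variable, which plays the role of a radius. Let $\alpha=d/2$ and $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$, so that $\mathbb E|Z|^{2j}=2^j(\alpha)_j$. For a function $b(w,t)=\sum b_{jk}w^{2j}t^k$ holomorphic near $(0,0)$, define the formal series

$$\langle b\rangle=\sum_{j,k}2^j(\alpha)_j\,b_{jk}\,t^{j+k}.$$

**Lemma 3.2.** *If $\langle b\rangle=0$, then for small $w$ the function*

$$g(w,t)=\frac{e^{w^2/2t}}t\int_0^we^{-\zeta^2/2t}\zeta^{d-1}b(\zeta,t)\,d\zeta$$

*has no negative powers in its Laurent expansion at $t=0$.*

*Proof.* Expand $b$ and $e^{(w^2-\zeta^2)/2t}$. The resulting series converges absolutely for small $w$ and small $t\ne0$. The beta integral gives

$$\int_0^w\frac{(w^2-\zeta^2)^l}{2^l\,l!}\,\zeta^{d-1+2j}d\zeta=\frac{(\alpha)_j\,w^{2l+2j+d}}{2^{l+1}(\alpha)_{j+l+1}},$$

and this term is multiplied by $b_{jk}t^{k-l-1}$. For $i\ge0$, the coefficient of $t^{-1-i}$ comes from $l=k+i$. It equals

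$$\sum_{\nu\ge0}\frac{w^{2\nu+2i+d}}{2^{\nu+i+1}(\alpha)_{\nu+i+1}}\sum_{j+k=\nu}2^j(\alpha)_j\,b_{jk}.$$

Each inner sum is a coefficient of $\langle b\rangle$, and so is zero. □

We next carry this primitive around a zero of $M$. This removes the logarithm.

**Lemma 3.3.** *Let $M_1,\dots,M_N$ be holomorphic on $\mathbb C\times\{|t|<t_0\}$ with $M_j(0,0)=1$, and let $p_j>0$. Suppose that $b=\sum_jp_jM_j\log M_j$ is even in $w$ near $(0,0)$, and that $\langle b\rangle$ converges. Fix $z\in\mathbb C$, and let $\nu_j\ge0$ be its multiplicity as a zero of $M_j(\cdot,0)$. For small $t$, let $z_{jl}(t)$, $1\le l\le\nu_j$, be the zeros of $M_j(\cdot,t)$ near $z$. Then*

$$\Theta(w,t)=\frac{e^{w^2/2t}}t\sum_jp_j\sum_{l=1}^{\nu_j}\int_{z_{jl}(t)}^we^{-\zeta^2/2t}\zeta^{d-1}M_j(\zeta,t)\,d\zeta \tag{5}$$

*extends holomorphically to $\mathbb C\times\{|t|<\varepsilon\}$ for some $\varepsilon>0$.*

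*Proof.* Let $\Phi(t)$ be the sum of $\langle b\rangle$, and form the function $g$ of Lemma 3.2 from $b-\Phi$. Take a closed disc about $z$ that contains no zero of $\prod_jM_j(\cdot,0)$ except possibly $z$. Join $0$ to a point $w_1$ on its boundary by a path that avoids all zeros of this product.

Choose $\varepsilon$ so small that, for $|t|\le\varepsilon$, no $M_j(\cdot,t)$ vanishes near the path or the boundary circle. Then $b$ and $g$ continue analytically in $w$ along the path and around the circle. The Laurent coefficients of $g$ are integrals over $|t|=\varepsilon$, so they continue as well. The negative ones vanish near $w=0$, and hence on every branch reached in this way.

We compare the two branches of $g$ near $w_1$, before and after one turn around the circle. Let $F_j(\cdot,t)$ be the primitive of $e^{-w^2/2t}w^{d-1}M_j$ that vanishes at $0$. Integration by parts and the residue theorem give

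$$\oint F_j'\log M_j\,dw=2\pi i\,\nu_jF_j(w_1)-\oint F_j\frac{M_j'}{M_j}\,dw=2\pi i\sum_l\big[F_j(w_1)-F_j(z_{jl})\big].$$

The term containing $\Phi$ has zero integral around the circle. After the turn, $\log M_j$ has increased by $2\pi i\,\nu_j$. So the two branches differ by $2\pi i\,\Theta(w,t)$.

The contour integral above also shows that $\Theta$ is holomorphic for $w\in\mathbb C$ and $0<|t|\le\varepsilon$. Its negative Laurent coefficients are entire in $w$ and vanish near $w_1$. They therefore vanish identically. □

## 3.3 Divergence

For one real variable, the next proposition follows from [12].

**Proposition 3.1.** *Let $U_1,\dots,U_N$ be regular and not all Gaussian, and let $p_j>0$. If (S1) or (S2) holds, then $\sum_jp_j\hat I_{U_j}$ diverges.*

*Proof.* The moment generating function of a regular real variable is entire of order at most two. If it has no zeros, Hadamard's theorem shows that the variable is Gaussian. We use this in both cases. Suppose that the series converges.

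*Case (S1):* By additivity we may list the coordinates separately and take $d=1$. Replace each $U_j$ by the two variables $U_j$ and $-U_j$, each with half the weight. The series is unchanged, and $b=\sum_jp_jM_j\log M_j$ becomes even. By (4), $\langle b\rangle$ converges.

Apply Lemma 3.3 at a zero $z$ of some $M_j(\cdot,0)$. By (5),

$$t\,e^{-1/2t}\big[\Theta(1,t)-\Theta(-1,t)\big]=\sum_jp_j\nu_j\int_{-1}^1e^{-\zeta^2/2t}M_j(\zeta,t)\,d\zeta.$$

As $t\downarrow0$, the left side is $O(e^{-1/2t})$. The right side is asymptotic to $\sqrt{2\pi t}\sum_jp_j\nu_j$, and this sum is positive. This is a contradiction.

*Case (S2):* A Gaussian vector with covariance $\Sigma$ contributes $\frac12\log\det(\mathrm{Id}+t\Sigma)$, which is analytic at $0$. The other vectors contribute $\hat I_U$ with its $k$th coefficient multiplied by $\sum p_j\sigma_j^{2k}$. This factor is bounded below by a geometric sequence. So $\hat I_U$ converges, where $U$ is not Gaussian. We may take $U$ to be spherically symmetric in all of $\mathbb R^d$.

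Restrict $M$ to one coordinate axis. The restriction $M(w,t)$ is even, $\langle M\log M\rangle$ converges by (4), and

$$\partial_tM=-\tfrac12\Big(\partial_w^2M+\frac{d-1}w\,\partial_wM\Big). \tag{6}$$

By spherical symmetry, the first coordinate of $U$ is not Gaussian. So $M(\cdot,0)$ has a zero $z\ne0$, of some multiplicity $\nu\ge1$.

Put $t=\tau^2$ and $w=z+\tau\xi$, and expand $M=\sum_i\tau^iP_i(\xi)$. Each $P_i$ is a polynomial of degree at most $i$. Its coefficient of $\xi^i$ is the $i$th Taylor coefficient of $M(\cdot,0)$ at $z$. By (6), the first nonzero $P_i$ satisfies $P_i''-\xi P_i'+iP_i=0$. It is therefore a multiple of the Hermite polynomial $\mathrm{He}_i$, which forces $i=\nu$. Thus

$$M=\tau^\nu\big(c\,\mathrm{He}_\nu(\xi)+O(\tau)\big),\qquad c\ne0.$$

The roots $\xi_1<\dots<\xi_\nu$ of $\mathrm{He}_\nu$ are real and simple. By the implicit function theorem, the zeros of $M$ near $z$ are $z_l=z+\tau\xi_l+O(\tau^2)$.

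Take $\Theta$ from Lemma 3.3, with $N=1$ and $p_1=1$. Differentiating (5) gives

$$\tau\,\partial_\xi\Theta-w\,\Theta=\nu\,w^{d-1}M. \tag{7}$$

Since $\Theta$ is holomorphic, we may compare the lowest powers of $\tau$ in (7). This gives

$$\Theta=\tau^\nu\big(c'\,\mathrm{He}_\nu(\xi)+O(\tau)\big),\qquad c'=-\nu z^{d-2}c\ne0.$$

At $w=z_l$ the right side of (7) vanishes. Hence

$$\Theta(z_l,t)=\tau^{\nu+1}\big(c'z^{-1}\mathrm{He}_\nu'(\xi_l)+O(\tau)\big),$$

and the leading coefficient is nonzero for every $l$.

On the other hand, integrals from $z_l$ to $z_{l'}$ and from $z_{l'}$ to $z_l$ cancel. So (5) gives

$$\sum_{l=1}^\nu e^{-z_l^2/2t}\,\Theta(z_l,t)=0. \tag{8}$$

Set $\tau=\eta z$ and let $\eta\downarrow0$. Then $e^{-z_l^2/2t}=\exp\big(-1/(2\eta^2)-\xi_l/\eta+O(1)\big)$. The term $l=1$ of (8) is nonzero, and all other terms are exponentially smaller. This contradicts (8). □

Divergence at one point of a polynomial family implies divergence almost everywhere. This is a classical principle for formal power series [19], and we include its short proof.

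**Proposition 3.2.** *Let $W_1,\dots,W_N$ be regular vectors, and let $T(\theta)$ be a matrix whose entries are polynomials in $\theta\in\mathbb R^s$. If $\sum_jp_j\hat I_{T(\theta)W_j}$ diverges for one $\theta=\theta_0$, then it diverges for almost every $\theta$.*

*Proof.* For $U=TW_j$, the coefficient in $M$ of a monomial of degree $i$ in $w$ and degree $k$ in $t$ is a homogeneous polynomial of degree $i+2k$ in $T$. The same is then true of $M\log M$. By (4), the $k$th coefficient $c_k(\theta)$ of the series is a polynomial in $\theta$ of degree $O(k)$.

Suppose that the series converges on a set of positive measure. Then there are a bounded set $B$ of positive measure and a constant $c$ such that $|c_k|\le c^k$ on $B$ for all $k\ge1$. Let $B'$ be a ball containing $B$ and $\theta_0$. The inequality of Brudnyi and Ganzburg [18] states that a polynomial $P$ of degree $D$ on $\mathbb R^s$ satisfies

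$$\sup_{B'}|P|\le\big(4s\,\mathrm{vol}(B')/\mathrm{vol}(B)\big)^D\sup_B|P|.$$

So $c_k(\theta_0)$ grows at most geometrically, contrary to the hypothesis. □

# 4 Capacity analysis

We now return to the channel (1). We first record the optimality conditions, and then treat discreteness and boundedness in turn.

## 4.1 Characterization

Let $\Lambda(x)=I(H;Hx+Z\,|\,V)$. The Gaussian bound on entropy gives

$$0\le\Lambda(x)\le\frac d2\log\Big(1+\frac{\mathbb E|Hx|^2}d\Big). \tag{9}$$

The next statement is the form that the conditions of [1, Sec. 4] take for our channel. A direct proof is in Appendix A.

**Proposition 4.1 (Kuhn-Tucker conditions).** *An optimal input exists. All optimal inputs induce the same output density $q_v$, for $R$-almost every $v$. Put $f_v=-\log q_v$ and $J(x)=\mathbb E\,f_V(Hx+Z)$. Let $\gamma$ be any supergradient of the concave function $C$ at $\Gamma$. Then $\gamma>0$, and*

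$$\rho(x)\triangleq J(x)-\Lambda(x)-\frac d2\log(2\pi e)-C(\Gamma)-\gamma(|x|^2-\Gamma)\le0 \tag{10}$$

*for all $x$. Equality holds on the support of every optimal input.*

The term $J$ is analytic, even at the origin.

**Lemma 4.1.** *For each unit vector $e$, the function $r\mapsto J(re)$ is holomorphic in the strip $|\operatorname{Im}r|<\sqrt a$. It is entire if $H$ is bounded.*

*Proof.* We have $q_v\le1$. Together with Jensen's inequality, this gives

$$0\le f_v(y)\le\frac d2\log2\pi+\frac12\mathbb E\big[|y-HX|^2\,\big|\,V=v\big]\le c+|y|^2+\Gamma\,\mathbb E\big[\|H\|^2\,\big|\,V=v\big]. \tag{11}$$

Write $J(re)=\mathbb E\int f_V(y)\phi(y-rHe)\,dy$. For $r=r_1+ir_2$,

$$|\phi(y-rHe)|=\phi(y-r_1He)\,e^{r_2^2|He|^2/2}.$$

The inner integral is therefore entire in $r$. For bounded $r_1$, its modulus is at most

$$c\big(1+\|H\|^2+\mathbb E[\|H\|^2|V]\big)e^{r_2^2\|H\|^2/2}.$$

By (2) and the Cauchy-Schwarz inequality, this is integrable when $r_2^2\le a$. It is integrable for every $r_2$ when $H$ is bounded. □

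**Lemma 4.2.** *For a scalar input, $\rho(x)$ depends only on $|x|$, and all optimal inputs have the same amplitude law.*

*Proof.* Multiply an optimal input by an independent uniform phase, or by a random sign in the real case. By concavity it remains optimal. So $q_v$ is invariant under a common phase rotation, and hence so is $\rho$.

The output law determines the law of $HX$, and therefore the product $\mathbb E|H|^{1+is}\,\mathbb E|X|^{1+is}$ for all real $s$. The first factor is analytic in $s$ and nonzero at $s=0$, so its zeros are isolated. By continuity the second factor is determined for all $s$. It determines the law of $|X|$. □

## 4.2 Discreteness

We can now exclude the alternative $\rho\equiv0$. The exceptional sets in the next two theorems do not depend on the power.

**Theorem 4.1.** *Suppose that the side information is of finite type and that $e_0$ is a non-Gaussian direction.*

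*a. Suppose that $e_0$ is structured. Then, for every $\Gamma>0$, the support of every optimal input meets the line $\mathbb Re_0$ in a locally finite set. The same holds for almost every line through the origin, and the support has Lebesgue measure zero.*

*b. Without a structural assumption, the following holds for almost every real positive definite noise covariance. For every $\Gamma>0$, the support of every optimal input meets almost every line through the origin in a locally finite set, and has Lebesgue measure zero.*

*In particular, for a real scalar channel of finite type whose errors are not all Gaussian, every optimal input has locally finite support.*

*Proof.* The receiver can subtract $\hat H(V)x$. Hence

$$\Lambda(re)=\sum_jp_jI_{\Delta_je}(r^2).$$

Call $e$ *good* if $\sum_jp_j\hat I_{\Delta_je}$ diverges. This property depends only on the line through $e$, and not on $\Gamma$.

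Let $e$ be good. By Lemmas 3.1 and 4.1, the function $r\mapsto\rho(re)$ is real analytic for $r\ne0$. Its asymptotic series at $r=0$ is a convergent series minus a divergent one, so it is not the zero series. Thus $\rho(re)=c\,r^k(1+o(1))$ as $r\to0$, for some $c\ne0$ and $k\ge0$. The zeros of $\rho(re)$ therefore do not accumulate at the origin, and the function does not vanish identically on either half-line. By analyticity its zero set is locally finite. By Proposition 4.1, so is the part of the support on this line.

In (a), $e_0$ is good by Proposition 3.1. By Proposition 3.2 with $\theta=e$, almost every direction is good. Integration in polar coordinates shows that the support has measure zero.

In (b), choose $j$ such that $\Delta_je_0$ is not Gaussian. Then $u\cdot\Delta_je_0$ is not Gaussian for some $u\in\mathbb R^d$. Let $A_0$ be the $d\times d$ matrix whose first row is $u$ and whose other rows are zero. The vectors $A_0\Delta_1e_0,\dots,A_0\Delta_Ne_0$ satisfy (S1). By Propositions 3.1 and 3.2, the series $\sum_jp_j\hat I_{A\Delta_je}$ diverges for almost every pair $(A,e)$.

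By Fubini's theorem, for almost every invertible $A$, almost every direction is good for the fading $AH$. That channel is equivalent to fading $H$ with noise covariance $(A^{\mathsf T}A)^{-1}$. The map $A\mapsto(A^{\mathsf T}A)^{-1}$ is a submersion onto the positive definite matrices, so the exceptional covariances form a null set.

The last assertion follows from (a), since (S1) always holds for $d=1$. □

For a complex scalar input, the conclusion is that the support consists of isolated circles. Here we can also treat an unquantized pilot, and bounded fading of arbitrary shape. In this theorem the noise is white and circularly symmetric, as in (1).

**Theorem 4.2.** *Let $x\in\mathbb C$ and $H\in\mathbb C^m$. In each of the following cases, the optimal amplitude law has locally finite support for every $\Gamma>0$.*

*a. The side information is of finite type, and $\Delta_1,\dots,\Delta_N$, regarded as vectors in $\mathbb R^{2m}$, are not all Gaussian and satisfy (S1) or (S2).*

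*b. $H$ is bounded and nonconstant, a translate of $H$ satisfies (S1) or (S2), and $V=\sqrt s\,H+Z'$, where $s>0$ and $Z'$ is an independent copy of $Z$.*

*c. $m=1$, there is no side information, and $H=h_0+\Delta$. Here $\Delta$ is any bounded nonconstant variable. The constant $h_0\in\mathbb C$ lies outside an exceptional set, which depends only on the law of $\Delta$ and meets every line in at most two points.*

*Proof.* By Lemma 4.2, it suffices to study $\rho(r)$ for real $r$. Case (a) follows from Theorem 4.1 with $e_0=1$.

*Case (b):* The pair $(V,\,rH+Z)$ is equivalent to one observation of $H$ at SNR $s+r^2$. So $\Lambda(r)=I_H(s+r^2)-I_H(s)$, and $\rho$ is analytic on all of $\mathbb R$. It remains to exclude $\rho\equiv0$.

If $\rho\equiv0$, then by Lemma 4.1, $I_H(s+r^2)$ extends to an even entire function of $r$. So $I_H$ agrees with an entire function on $[s,\infty)$, and hence on $(0,\infty)$ by Lemma 3.1. Then $\hat I_H$ converges. This contradicts Proposition 3.1, because a bounded nonconstant vector is not Gaussian.

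*Case (c):* If the asymptotic series of $\rho$ at $0$ is nonzero, we conclude as in Theorem 4.1. Suppose that it is zero. We expand in orthogonal polynomials, as [20] does for additive channels.

Regard $q$ and $f=-\log q$ as functions of $\omega=|y|^2/2$. With $I_0$ the modified Bessel function,

$$q(\omega)=\frac{e^{-\omega}}{2\pi}\,\mathbb E\Big[e^{-|HX|^2/2}I_0\big(|HX|\sqrt{2\omega}\big)\Big].$$

This is entire, and $|q(\omega)|\le e^{2|\omega|}$. By (11), $f\in L^2(e^{-\omega}d\omega)$. So $f=\sum_kf_kL_k$, where the $L_k$ are the Laguerre polynomials and the coefficients $f_k$ are bounded. The identity $e^{-s}I_0(2\sqrt{s\omega})=\sum_kL_k(\omega)(-s)^k/k!$ gives

$$J(r)=\sum_kf_k\,\frac{(-1)^k\,\mathbb E|H|^{2k}}{2^kk!}\,r^{2k}.$$

Write $\hat I_\Delta=\sum_kc_kt^k$. For $k\ge2$, the coefficient of $r^{2k}$ in $J$ equals $c_k$. With $B=\operatorname{ess\,sup}|H|$, it follows that

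$$\lambda\triangleq\limsup_k\big(2^kk!\,|c_k|\big)^{1/k}=B^2\limsup_k|f_k|^{1/k}\le B^2.$$

Suppose $\lambda<B^2$. Then $f_k$ decays geometrically. Since $|L_k(\omega)|\le e^{2\sqrt{k|\omega|}}$, the function $f$ is entire. So $q=e^{-f}$ has no zeros, and Hadamard's theorem makes $f$ affine. In particular $c_2=0$. But (4), applied to $\Delta-\mathbb E\Delta$, gives $c_2=-\frac14\operatorname{tr}\big[(\operatorname{Cov}\Delta)^2\big]\ne0$.

Hence $B^2=\lambda$. The number $\lambda$ depends only on the law of $\Delta$. The quantity $B^2=\max_{\delta\in\operatorname{supp}\Delta}|h_0+\delta|^2$ is a strictly convex function of $h_0$. So the equation $B^2=\lambda$ has at most two solutions on any line. □

## 4.3 Boundedness

We next decide whether the amplitude is bounded. In this subsection the channel is scalar, real or complex. The side information is arbitrary, and the errors may be Gaussian.

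Call a state $v$ *light* if $\int e^{c|h|^2}dQ_v(h)<\infty$ for every $c$. Call it *Gaussian-tailed* if for each $\varepsilon>0$ there is a constant $c$, which may depend on $v$, such that

$$Q_v\big(r\le|H|\le(1+\varepsilon)r\big)\ge e^{-cr^2}\quad\text{for all large } r.$$

Define

$$\beta=\tfrac12\,\mathbb E\big[|H|^2\,\mathbf 1\{V\text{ is light}\}\big].$$

The proof below combines the two tail comparisons of [4] and [5], state by state.

**Theorem 4.3 (Critical power).** *Consider a scalar channel in which $R$-almost every state is light or Gaussian-tailed. Then $C$ is continuously differentiable on $(0,\infty)$, and*

$$\text{the optimal amplitude is bounded}\iff C'(\Gamma)>\beta. \tag{12}$$

*If $\beta=0$, the amplitude is bounded at every power. If $\beta=\frac12\mathbb E|H|^2$, it is unbounded at every power. Otherwise there is $\Gamma_c\in(0,\infty)$ such that it is bounded exactly when $\Gamma<\Gamma_c$. In that case the peak amplitude tends to infinity as $\Gamma\uparrow\Gamma_c$.*

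*Proof.* Take the optimal input with uniform phase, or with random sign in the real case. Since $\gamma>0$, the capacity is positive, and the support contains a point $r>0$. There $\rho$ has a maximum. The function $J$ is differentiable at $r$, and so is $\Lambda$ by the I-MMSE identity [15]. Hence $2\gamma r=J'(r)-\Lambda'(r)$, which determines $\gamma$. A concave function with a unique supergradient at every point is continuously differentiable. So $\gamma=C'(\Gamma)$. Concavity also gives

$$\gamma\le\frac{C(\Gamma)}\Gamma\le\frac d{2\Gamma}\log\Big(1+\frac{\Gamma\,\mathbb E|H|^2}d\Big)<\tfrac12\mathbb E|H|^2. \tag{13}$$

Let $\theta_v^-$ and $\theta_v^+$ be the lower and upper limits of $f_v(y)/|y|^2$ as $|y|\to\infty$. By (11), $0\le\theta_v^-\le\theta_v^+\le\frac12$. Also by (11), the variables $f_V(rH+Z)/r^2$, $r\ge1$, have an integrable majorant. Fatou's lemma, in both directions, and (9) give

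$$\mathbb E\big[\theta_V^-|H|^2\big]-\gamma\le\liminf_{r\to\infty}\frac{\rho(r)}{r^2}\le\limsup_{r\to\infty}\frac{\rho(r)}{r^2}\le\mathbb E\big[\theta_V^+|H|^2\big]-\gamma. \tag{14}$$

*Unbounded support:* Here the upper limit in (14) is zero. We show that $\theta_v^+=0$ for each Gaussian-tailed $v$. Fix $\varepsilon\in(0,1)$. There are arbitrarily large $A$ with $\Pr(A\le|X|\le(1+\varepsilon)A)>0$. Given $y$, consider the event on which

- $A\le|X|\le(1+\varepsilon)A$,
- $|y|/A\le|H|\le(1+\varepsilon)|y|/A$, and
- the angle between $HX$ and $y$ is at most $\varepsilon$.

For large $y$, its probability given $V=v$ is at least a positive constant times $e^{-c|y|^2/A^2}$, where $c$ does not depend on $A$. On this event $|HX-y|\le4\varepsilon|y|$. Hence $\theta_v^+\le c/A^2+8\varepsilon^2$. Letting $A\to\infty$ and then $\varepsilon\to0$ gives $\theta_v^+=0$. Now (14) yields $\gamma\le\beta$.

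*Bounded support:* Suppose $|X|\le A$, and suppose $\int e^{c|h|^2}dQ_v<\infty$ for some $c>0$. For $|x|\le A$, the Cauchy-Schwarz inequality gives

$$|y|^2\le\big(|y-hx|+A|h|\big)^2\le\Big(2+\frac{A^2}c\Big)\Big(\frac{|y-hx|^2}2+c|h|^2\Big).$$

So $q_v(y)\le e^{-|y|^2/(2+A^2/c)}\int e^{c|h|^2}dQ_v$, and $\theta_v^-\ge(2+A^2/c)^{-1}$. For light states, let $c\to\infty$ to obtain $\theta_v^-=\frac12$. For almost every other state we may take $c=a$, by (2). Since $\rho\le0$, (14) gives

$$\gamma\ge\beta+\frac{\mathbb E|H|^2-2\beta}{2+A^2/a}. \tag{15}$$

If $2\beta=\mathbb E|H|^2$, this contradicts (13). So $2\beta<\mathbb E|H|^2$, and $\gamma>\beta$. This proves (12).

*The three cases:* The first two follow from $0<\gamma<\frac12\mathbb E|H|^2$. For the third, (13) shows that $C'(\Gamma)\to0$ as $\Gamma\to\infty$. The formula for capacity per unit cost [16] gives

$$C'(0+)=\sup_{x\ne0}\frac{D(P_{Y,V|X=x}\,\|\,P_{Y,V|X=0})}{|x|^2}=\sup_{x\ne0}\Big(\tfrac12\mathbb E|H|^2-\frac{\Lambda(x)}{|x|^2}\Big)=\tfrac12\mathbb E|H|^2.$$

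Since $C'$ is continuous and nonincreasing, we may take $\Gamma_c$ to be the least solution of $C'(\Gamma)=\beta$. As $\Gamma\uparrow\Gamma_c$ we have $\gamma\to\beta$, and (15) forces $A\to\infty$. □

## 4.4 Examples

A locally finite set is finite exactly when it is bounded. The last three theorems therefore decide whether the number of amplitude levels is finite. We begin with bounded errors.

**Corollary 4.1.** *Consider a scalar channel of finite type with bounded errors $\Delta_j$. In the complex case, assume (S1) or (S2). If $H$ is almost surely a function of $V$, then a Gaussian input is optimal. Otherwise, at every power, the optimal amplitude is discrete, and its levels form an infinite sequence that tends to infinity.*

*Proof.* The first case is the coherent channel. In the second, some $\Delta_j$ is bounded and nonconstant, and so is not Gaussian. All states are light. Apply Theorem 4.1 or 4.2, and then Theorem 4.3. □

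Within this class, an arbitrarily small estimation error is thus enough to make the optimal amplitude discrete. The structural result of [5] for uniform phase noise is the case in which $H$ is uniform on a circle and there is no side information.

**Corollary 4.2.** *Let $H=\hat H+\Delta\in\mathbb C$, where $V=\hat H$ is constant or sub-Gaussian. Let $\Delta$ be independent of $\hat H$, with uniform phase and a Nakagami amplitude whose shape parameter is not one. Then the optimal input has finitely many amplitude levels at every power.*

*Proof.* The error is regular, circularly symmetric, and not Gaussian. Every state is Gaussian-tailed, so $\beta=0$. Apply Theorems 4.2 and 4.3. □

Quantized side information produces both behaviors in one channel.

**Corollary 4.3.** *Let $H\in\mathbb C$ be Rayleigh or Rician. Partition the real line into $L<\infty$ intervals of positive length, and let $V$ name the intervals that contain $\operatorname{Re}H$ and $\operatorname{Im}H$.*

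*a. If $L=2$, the optimal input has finitely many amplitude levels at every power.*

*b. If $L\ge3$, there is $\Gamma_c\in(0,\infty)$ such that the optimal input has finitely many amplitude levels for $\Gamma<\Gamma_c$. For $\Gamma\ge\Gamma_c$, its levels form an infinite sequence that tends to infinity. The power $\Gamma_c$ is the least solution of*

$$C'(\Gamma)=\tfrac12\,\mathbb E\big[|H|^2\,\mathbf 1\{H\text{ lies in a bounded cell}\}\big].$$

*Proof.* Each $Q_v$ is a circular Gaussian law restricted to a proper rectangle. It is regular and non-Gaussian, and its coordinates are independent. So Theorem 4.2(a) applies.

Bounded cells are light. An unbounded cell contains a half-strip, and so is Gaussian-tailed. If $L=2$, there are no bounded cells and $\beta=0$. If $L\ge3$, cells of both kinds occur, and $0<\beta<\frac12\mathbb E|H|^2$. Apply Theorem 4.3. □

For several antennas, let the entries of $H$ be independent and Rayleigh or Rician, and quantize each of them as above with $L\ge2$. The direction that uses one transmit antenna in one time slot is non-Gaussian and satisfies (S1). By Theorem 4.1(a), every optimal input is singular with respect to Lebesgue measure, for every block length and every power.

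# 5 Conclusion

For side information of finite type, we showed that non-Gaussian estimation errors force the optimal input to be discrete along almost every line through the origin. No further structure is needed for a real scalar channel. In higher dimensions we assumed independent components, isotropy, or a generic noise covariance. For scalar channels with light or Gaussian-tailed states, we showed that the optimal input is bounded exactly when $C'(\Gamma)>\beta$.

Three cases are not settled here. The first is that of conditionally Gaussian errors, such as Rayleigh fading with an unquantized pilot, which is the partial CSI model of [2]. There the expansion of $\Lambda$ converges. For that model with one antenna at each end, Theorem 4.3 proves bounded support, but we do not prove discreteness. The second is an arbitrary vector error law with a prescribed noise covariance. The third is the finer structure of the support with several transmit antennas, since discreteness along lines does not exclude curves or surfaces.

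# Appendix

# A Preliminaries

## A.1 Regular laws

The Hessian of $K$ at $u$ is the covariance of the tilted law. For a bounded law it is clearly bounded. A tilt of a Gaussian law restricted to a convex set is again such a restriction, with the same quadratic form. Its covariance is at most that of the unrestricted Gaussian, by the Brascamp-Lieb inequality [21].

After scaling, a Nakagami law with shape parameter $k>0$ and uniform phase has density proportional to $|h|^{2k-2}e^{-|h|^2/2}$ on $\mathbb R^2$. Its tilts are proportional to $|h|^{2k-2}e^{-|h-u|^2/2}$. Under them, the mean of $|h-u|^2$ is continuous in $u$ and tends to $2$ as $|u|\to\infty$. So this law is regular.

## A.2 Proof of Proposition 4.1

*Existence and uniqueness:* Suppose that $S_k\to S$ in law and $\sup_k\mathbb E|S_k|^2<\infty$. The densities $p_k$ of $S_k+Z$ are at most one and converge pointwise. They satisfy

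$$0\le-p_k\log p_k\le|y|\,p_k+e^{-|y|}.$$

So the tails of the entropy integrals are uniformly small, and $h(S_k+Z)\to h(S+Z)$.

Apply this given $V=v$, and integrate over $v$ with the Gaussian entropy bound as a majorant. It follows that $\Lambda$ is continuous. It also follows that $h(Y|V)$ is weakly continuous on the compact set of input laws of power at most $\Gamma$. By (9), so is $\mathbb E\Lambda(X)$. Hence

$$I(X;Y|V)=h(Y|V)-h(Z)-\mathbb E\Lambda(X)$$

attains its maximum. The last term is linear in the input law, and entropy is strictly concave. So all maximizers have the same $q_v$ for almost every $v$.

*The inequality:* Let $P$ be optimal, and let $D(x)$ be the relative entropy of the law of $(Y,V)$ given $x$ with respect to its law under $P$. Then $D(x)=J(x)-\Lambda(x)-h(Z)$. This is continuous, by (11) and dominated convergence.

Since $C$ is nondecreasing, $\gamma\ge0$. Every input of power $\Gamma'$ has mutual information at most $C(\Gamma)+\gamma(\Gamma'-\Gamma)$. Applied to $P$, this gives $\gamma\int|x|^2dP=\gamma\Gamma$. Now let $P_\varepsilon=(1-\varepsilon)P+\varepsilon\delta_x$, and define $D_\varepsilon$ as above with $P_\varepsilon$ in place of $P$. Since $\int D_\varepsilon\,dP\ge C(\Gamma)$,

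$$(1-\varepsilon)C(\Gamma)+\varepsilon D_\varepsilon(x)\le\int D_\varepsilon\,dP_\varepsilon\le C(\Gamma)+\varepsilon\gamma(|x|^2-\Gamma).$$

So $D_\varepsilon(x)\le C(\Gamma)+\gamma(|x|^2-\Gamma)$. Lower semicontinuity of relative entropy gives $\rho(x)\le0$. Since $\int\rho\,dP=0$ and $\rho$ is continuous, $\rho$ vanishes on the support of $P$.

*Positivity of $\gamma$:* Choose $e$ with $\Pr(He\ne0)>0$, and let $r\to\infty$. Under the input $re$, the probability of $\{|Y|>\sqrt r\}$ tends to $\Pr(He\ne0)$. Under $P$ it tends to zero. By data processing, $D(re)\to\infty$. This is incompatible with (10) if $\gamma=0$. □
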